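# Marginal Reputation, One Type at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the commitment payoff theorem of Luo and Wolitzky. In their model, a patient player acts on private signals in a finite stage game, and she is either rational or one of countably many commitment types. The theorem guarantees her the commitment payoff of any type whose strategy is *confound-defeating* and not *behaviorally confounded*. The proof compares each type separately with the type being imitated. It rests on one compactness argument in the stage game and one telescoping sum, and it needs no convergence theorem for beliefs. It also works under a weaker restriction on commitment types. A short addition recovers Luo and Wolitzky's salience bound for confound-defeating strategies that are behaviorally confounded.

**Keywords.** Reputation, repeated games, confound-defeating, Hellinger distance.

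**JEL Codes.** C73, D83

## 1 Introduction

This paper revisits the question of when a player can build a reputation for a rule of conduct if her opponents never see the circumstances in which she applies it. Luo and Wolitzky (2024, henceforth LW) study a long-run player who receives a private signal before each action. Her record can reveal how often she takes each action, but many strategies produce the same frequencies. LW show that a patient player nevertheless obtains the commitment payoff of a strategy $s^*$ that has positive prior probability, under two conditions. The first is that $s^*$ is confound-defeating: roughly, it pays more than any other strategy that looks the same. The second is that no other commitment type looks like $s^*$.

The difficulty is that correct forecasts of the public signal are not enough. The short-run players must forecast the long-run player's *strategy*, and a mixture of wrong types can generate the right signal distribution. LW deal with this through a learning lemma that is uniform over equilibria. Its proof uses martingale convergence, Egorov's theorem, compactness of the space of repeated game strategies, and the Kochen–Stone theorem. They combine it with a relative entropy bound and a case analysis on the posterior probability of the rational type.

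The proof below replaces all of this with two observations. First, under LW's conditions, if any one type plays far from $s^*$ in equilibrium, then either that type's signal distribution or the public forecast is visibly different from the signal distribution of $s^*$. Second, the expected sum of these visible differences over time, weighted by the posterior on that type, is bounded by a constant that depends only on the prior. Adding over types shows that the short-run players forecast a strategy near $s^*$ in most periods. The only tools are subsequences in Euclidean space, Markov's inequality, and dominated convergence for series.

The argument proves somewhat more than LW's theorem. Other commitment types need to be distinguishable from $s^*$ only against $0$-confirmed best responses. Moreover, under the first of LW's two definitions of the confound-defeating property, no assumption on the signals is needed. Their second definition is treated directly, assuming that the private signal has full support and that the long-run player's action is identified against every mixed action of her opponents. Appendix A shows that identification must be understood in this way for that version of the theorem to be true.

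**Related Literature.** The model, the hypotheses, and the theorem are LW's. So is the observation that the rational type never plays an undetectably dominated strategy, and Lemma 1 below builds on the reasoning in their Lemma 1 and Proposition 3. None of their results is assumed. Numbering and comparisons refer to their arXiv paper; I have not checked them against the version published in *Econometrica* in 2025.

Bounding payoffs by imitating a commitment type goes back to Fudenberg and Levine (1989, 1992). Sorin (1999) relates this argument to merging, and Gossner (2011) gives the entropy bound that LW use. Lemma 2 is a standard Hellinger counterpart of that bound. The calculation descends from Kakutani (1948), and Walker (2004) uses a form of it to prove posterior consistency. Weighting differences in behavior by posterior probabilities is also familiar, from Aumann and Maschler (1995) and Cripps, Mailath, and Samuelson (2004). The contribution here is to apply these ideas to each type separately, which removes the need for LW's uniform learning lemma.

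**Organization.** Section 2 illustrates the difficulty, and Section 3 sets out the model. Section 4 contains the whole proof. Section 5 allows confounding commitment types, and Section 6 concludes.

## 2 A Motivating Example

Consider a version of LW's trust game. In each period a seller learns whether the state is good or bad, each with probability $1/2$, and decides whether to work. Work costs her $1$ in the good state and $2$ in the bad state. A customer simultaneously decides whether to buy, and a sale is worth $2$ to the seller. Buying gives the customer $2$ if the state is good and the seller works, and $-1$ otherwise. Not buying gives him $0$. Later customers see only a noisy report of whether the seller worked.

Let $s^*$ be the strategy of working exactly in the good state. A customer who expects $s^*$ buys, and earns $1/2$. Now suppose that the commitment types include, besides $s^*$, one that always works and one that never works. A customer whose belief is split equally between these two predicts the same distribution of reports as under $s^*$. Yet he expects $-1/4$ from buying, so he declines.

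A bound on the error in his forecast of reports does not rule out this belief, because that error is zero. But each of the two types, taken alone, generates reports that differ from those of $s^*$. The proof therefore measures these differences before averaging over types, so that they cannot cancel.

## 3 Model

### 3.1 The Stage Game

Player 1 is long-lived, and players 0 and 2 are short-lived. The action sets $A_0,A_1,A_2$ and signal sets $Y_0,Y_1$ are finite. Player 0 moves first, and player 1 privately observes a signal $y_0\sim\rho_0(\cdot|a_0)$. Players 1 and 2 then move simultaneously, which produces a public signal $y_1\sim\rho_1(\cdot|a_1,a_2)$. Payoffs are $u_0(a_0,a_1)$, $u_1(y_0,a_1,a_2)$, and $u_2(y_0,a_1,a_2)$. Payoffs and signal distributions extend linearly to mixed actions.

A stage game strategy for player 1 is an element $s$ of $S=\Delta(A_1)^{Y_0}$. Write $\alpha=(\alpha_0,\alpha_2)$ for the short-run players' mixed actions. The joint distribution of $(y_0,a_1)$ is
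$$\gamma(\alpha_0,s)[y_0,a_1]=\rho_0(y_0|\alpha_0)\,s(y_0)[a_1].$$
The public signal distribution and player 1's expected payoff are
$$p(\alpha,s)=\sum_{y_0,a_1}\gamma(\alpha_0,s)[y_0,a_1]\,\rho_1(\cdot|a_1,\alpha_2),\qquad u_1(\alpha,s)=\sum_{y_0,a_1}\gamma(\alpha_0,s)[y_0,a_1]\,u_1(y_0,a_1,\alpha_2).$$
Thus $p$ is affine in $s$, and it depends on $\gamma(\alpha_0,s)$ only through the marginal on $A_1$. All norms are sup norms.

Let $B(s)$ be the set of $\alpha$ such that $\alpha_0$ is a best response to $s$ and $\alpha_2$ is a best response to $(\alpha_0,s)$. This set is nonempty, and the graph of $B$ is compact because payoffs are continuous.

Fix a strategy $s^*\in S$ throughout. For $\eta\ge0$, its *$\eta$-confirmed best responses* are
$$B_\eta(s^*)=\{\alpha:\ \alpha\in B(s)\text{ for some }s\text{ with }\|p(\alpha,s)-p(\alpha,s^*)\|\le\eta\}.$$
Let $B_1=\bigcup_sB(s)$, so that $B(s^*)\subset B_0(s^*)\subset B_1$. Define
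$$V(s^*)=\inf_{\alpha\in B(s^*)}u_1(\alpha,s^*),\qquad V_0(s^*)=\inf_{\alpha\in B_0(s^*)}u_1(\alpha,s^*).$$
The first is the *commitment payoff*, and $V(s^*)\ge V_0(s^*)$.

The following assumption is imposed only where it is mentioned.

**Assumption 1.**

1. $\rho_0(y_0|a_0)>0$ for all $y_0$ and $a_0$.
2. For every $\alpha_2\in\Delta(A_2)$, the vectors $\rho_1(\cdot|a_1,\alpha_2)$, $a_1\in A_1$, are linearly independent.

LW write the second condition for pure actions $a_2$. This makes no difference when $\rho_1$ does not depend on $a_2$, and Appendix A discusses the general case. LW also assume that the support of $\rho_1$ does not depend on $a_2$, which is not needed here.

### 3.2 The Repeated Game

Player 1 has discount factor $\delta\in(0,1)$. Her type is drawn once, from a full-support prior $\mu_0$ on a countable set $\Omega$. This set consists of a rational type $\omega_R$ and commitment types $\omega_s$, where $\omega_s$ always plays $s$. Abbreviate $\omega^*=\omega_{s^*}$ and $\mu^*=\mu_0(\omega^*)$.

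Strategies are functions of the public history $h\in H=\bigcup_{t\ge0}Y_1^t$, whose length is denoted $|h|$. Given short-run play $\alpha(h)$, a strategy $\sigma:H\to S$ reaches $h$ with probability $P_\sigma(h)$, where
$$P_\sigma(\varnothing)=1,\qquad P_\sigma(h,y_1)=P_\sigma(h)\,p(\alpha(h),\sigma(h))[y_1].$$
The rational type's payoff from $\sigma$ is
$$(1-\delta)\sum_{h\in H}\delta^{|h|}P_\sigma(h)\,u_1(\alpha(h),\sigma(h)).\tag{1}$$

Let $\sigma_\omega$ be the strategy of type $\omega$, and put
$$P_\omega=P_{\sigma_\omega},\qquad Q=P_{\omega^*},\qquad \bar P=\sum_\omega\mu_0(\omega)P_\omega.$$
The posterior is $\mu(\omega|h)=\mu_0(\omega)P_\omega(h)/\bar P(h)$, chosen arbitrarily if $\bar P(h)=0$. The short-run players' forecast of player 1's strategy is
$$\bar\sigma(h)=\sum_\omega\mu(\omega|h)\,\sigma_\omega(h).$$
Since $p$ is affine in $s$, induction on $|h|$ gives $\bar P=P_{\bar\sigma}$.

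In a Nash equilibrium, $\sigma_{\omega_R}$ maximizes (1), and $\alpha(h)\in B(\bar\sigma(h))$ whenever $\bar P(h)>0$. Let $\underline U_1(\delta)$ be the infimum of the rational type's Nash equilibrium payoffs.

## 4 The Commitment Payoff Theorem

### 4.1 The Confound-Defeating Property

A strategy $s$ is *undetectably dominated* against $\alpha$ if some $\tilde s$ satisfies $p(\alpha,\tilde s)=p(\alpha,s)$ and $u_1(\alpha,\tilde s)>u_1(\alpha,s)$. In equilibrium, the rational type never plays such a strategy at a history that she reaches with positive probability. Switching to $\tilde s$ at that history alone would leave the probability of every history unchanged and strictly increase (1).

LW give the following two versions of their key property. The proof handles each directly, without using their equivalence.

**Definition 1.** The strategy $s^*$ is *confound-defeating* if at least one of the following holds.

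1. For every $\varepsilon>0$ there is $\eta>0$ such that $s$ is undetectably dominated against $\alpha$ whenever $\alpha\in B_\eta(s^*)$, $\|s-s^*\|>\varepsilon$, and $\|p(\alpha,s)-p(\alpha,s^*)\|<\eta$.
2. Assumption 1 holds and, for every $\alpha\in B_0(s^*)$, the distribution $\gamma(\alpha_0,s^*)$ uniquely maximizes the expectation of $u_1(y_0,a_1,\alpha_2)$ among distributions on $Y_0\times A_1$ with the same two marginals.

### 4.2 Confounding Types

**Definition 2.** The set of *confounding types* is
$$D=\{\omega_s\in\Omega:\ s\ne s^*\text{ and }p(\alpha,s)=p(\alpha,s^*)\text{ for some }\alpha\in B_0(s^*)\}.$$

LW call $s^*$ *not behaviorally confounded* if this set is empty even when $B_0(s^*)$ is enlarged to $B_1$. Their condition therefore implies $D=\emptyset$.

Measure the visible difference between $s$ and $s^*$ by the squared Hellinger distance
$$d(\alpha,s)=\sum_{y_1}\Big(\sqrt{p(\alpha,s)[y_1]}-\sqrt{p(\alpha,s^*)[y_1]}\Big)^2.$$
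This function is continuous, and it vanishes exactly when $p(\alpha,s)=p(\alpha,s^*)$. The first lemma says that when a type outside $D$ plays far from $s^*$, there is a visible difference in that type's own signals or in the public forecast.

**Lemma 1.** *Let $s^*$ be confound-defeating. For each $\omega\in\Omega\setminus D$ and $\varepsilon>0$ there is $K>0$ such that, for every $\delta$, every Nash equilibrium, and every $h$ with $P_\omega(h)>0$,*
$$\|\sigma_\omega(h)-s^*\|\le\varepsilon+K\big[d(\alpha(h),\sigma_\omega(h))+d(\alpha(h),\bar\sigma(h))\big].\tag{2}$$

*Proof.* Suppose not. For each $n$, choose a discount factor, an equilibrium, and a history reached by $\omega$ at which (2) fails with $K=n$. Let $(\alpha^n,s^n,\bar s^n)$ be the value of $(\alpha(h),\sigma_\omega(h),\bar\sigma(h))$ there. Since the left side of (2) is at most $1$,
$$\|s^n-s^*\|>\varepsilon,\qquad d(\alpha^n,s^n)+d(\alpha^n,\bar s^n)<1/n,\qquad \alpha^n\in B(\bar s^n).$$
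Pass to a subsequence converging to $(\alpha,s,\bar s)$. Then
$$s\neq s^*,\qquad p(\alpha,s)=p(\alpha,\bar s)=p(\alpha,s^*),\qquad\alpha\in B(\bar s),$$
and so $\alpha\in B_0(s^*)$. If $\omega$ is a commitment type, this says that $\omega=\omega_s\in D$, a contradiction. If $\omega$ is rational, it suffices to show that $s^n$ is undetectably dominated against $\alpha^n$ for large $n$.

Under Definition 1(1), take the $\eta$ that corresponds to $\varepsilon$. For large $n$, both $p(\alpha^n,s^n)$ and $p(\alpha^n,\bar s^n)$ are at distance less than $\eta$ from $p(\alpha^n,s^*)$. In particular $\alpha^n\in B_\eta(s^*)$, and the definition applies to $s^n$.

Under Definition 1(2), let $\gamma=\gamma(\alpha_0,s)$, $\gamma^*=\gamma(\alpha_0,s^*)$, and $\gamma^n=\gamma(\alpha_0^n,s^n)$. By Assumption 1, $\gamma$ and $\gamma^*$ are distinct and have the same marginals. Since $\gamma^n\to\gamma$, we have $\gamma^n\ge\gamma/2$ entrywise for large $n$. Then $\gamma^n+\frac12(\gamma^*-\gamma)$ is a distribution with the same marginals as $\gamma^n$. Conditioning it on $y_0$ defines a strategy $\tilde s^n$ with $p(\alpha^n,\tilde s^n)=p(\alpha^n,s^n)$ and
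$$u_1(\alpha^n,\tilde s^n)-u_1(\alpha^n,s^n)=\tfrac12\sum_{y_0,a_1}(\gamma^*-\gamma)[y_0,a_1]\,u_1(y_0,a_1,\alpha_2^n).$$
This has a strictly positive limit, because $\gamma^*$ is the unique maximizer against $\alpha_2$. ∎

### 4.3 Payoff Lower Bound

The following statement contains LW's Theorem 1.

**Theorem 1.** *Suppose that $\omega^*\in\Omega$ and $s^*$ is confound-defeating. If $D=\emptyset$, and in particular if $s^*$ is not behaviorally confounded, then*
$$\liminf_{\delta\to1}\underline U_1(\delta)\ge V(s^*).$$

The idea is as follows. When player 1 imitates $\omega^*$, another type can hold posterior weight only to the extent that its distribution over histories overlaps with $Q$. Each visible difference uses up some of this overlap, and the overlap starts at $1$. By Lemma 1, a given type can therefore pull the forecast away from $s^*$ only rarely.

*Proof.* Take any sequence of discount factors converging to $1$, with a Nash equilibrium for each. All limits are along this sequence, and its index is suppressed. Let $\Pr$ and $\mathbb E$ refer to a random history that equals $h$ with probability $(1-\delta)\delta^{|h|}Q(h)$. The rational type can obtain $\mathbb E[u_1(\alpha(h),s^*)]$ by always playing $s^*$, so it suffices to bound this expectation. Since $\bar P\ge\mu^*Q$, we have $\alpha(h)\in B(\bar\sigma(h))$ with probability one. The hypothesis $D=\emptyset$ is used only in the last of three steps.

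*Step 1: Bounding Visible Differences.*

**Lemma 2.** *For every $\sigma:H\to S$,*
$$\sum_{h\in H}\sqrt{Q(h)P_\sigma(h)}\;d(\alpha(h),\sigma(h))\le2.$$

To prove this, let $Z_t=\sum_{|h|=t}\sqrt{Q(h)P_\sigma(h)}$ be the overlap at date $t$. Expanding the square in the definition of $d$ gives $\sum_{y_1}\sqrt{p(\alpha,s^*)[y_1]\,p(\alpha,s)[y_1]}=1-\frac12d(\alpha,s)$. Hence
$$Z_t-Z_{t+1}=\frac12\sum_{|h|=t}\sqrt{Q(h)P_\sigma(h)}\;d(\alpha(h),\sigma(h)).$$
Summing over $t$ proves the lemma, because $Z_0=1$ and $Z_t\ge0$.

*Step 2: Teaching the Strategy.* Fix $\omega\notin D$, and let $w(h)=Q(h)\mu(\omega|h)$. By Bayes' rule and $\bar P\ge\mu^*Q$,
$$w(h)\le\frac{\mu_0(\omega)P_\omega(h)}{\mu^*}.\tag{3}$$
Thus $w\le P_\omega/\mu^*$ and $w\le\bar P/\mu^*$. Since also $w\le Q$,
$$w\le\sqrt{QP_\omega/\mu^*}\qquad\text{and}\qquad w\le\sqrt{Q\bar P/\mu^*}.$$
Fix $\varepsilon>0$ and take $K$ from Lemma 1. By (3), inequality (2) holds wherever $w(h)>0$. Multiply it by $(1-\delta)\delta^{|h|}w(h)$, sum over $h$, and apply Lemma 2 to $\sigma_\omega$ and to $\bar\sigma$. This gives
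$$e_\omega:=\mathbb E\big[\mu(\omega|h)\,\|\sigma_\omega(h)-s^*\|\big]\le\varepsilon+\frac{4K(1-\delta)}{\sqrt{\mu^*}}.$$
As $\varepsilon$ is arbitrary, $e_\omega\to0$. Inequality (3) also gives $e_\omega\le\mathbb E[\mu(\omega|h)]\le\mu_0(\omega)/\mu^*$, a bound that is summable over $\omega$. By dominated convergence,
$$\sum_{\omega\notin D}e_\omega\to0.\tag{4}$$

*Step 3: Completing the Proof.* Since $D=\emptyset$, the triangle inequality and (4) give
$$\mathbb E\,\|\bar\sigma(h)-s^*\|\to0.\tag{5}$$
Fix $\varepsilon>0$. The set
$$F=\{(s,\alpha):\ \alpha\in B(s),\ u_1(\alpha,s^*)\le V(s^*)-\varepsilon\}$$
is compact and contains no pair with $s=s^*$. Hence $\|s-s^*\|$ is bounded away from zero on $F$. By (5) and Markov's inequality, $\Pr[(\bar\sigma(h),\alpha(h))\in F]\to0$. Payoffs are bounded, so $\liminf\mathbb E[u_1(\alpha(h),s^*)]\ge V(s^*)-\varepsilon$. Let $\varepsilon\to0$. ∎

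## 5 A Payoff Bound with Confounding Types

LW extend their theorem to behaviorally confounded strategies by means of a quantity called salience. This extension also follows from (4). That limit allows every type outside $D$ to be treated as if it played $s^*$, so only the posterior on $D$ remains to be controlled.

For a distribution $\nu$ over commitment types, let $s_\nu=\sum_{\omega_s}\nu(\omega_s)s$ be its average strategy. Let $S_\lambda$ be the closure of
$$\{s_\nu:\ \nu\in\Delta(D\cup\{\omega^*\}),\ \nu(\omega^*)\ge\lambda\}.$$

**Definition 3.** A weight $\lambda\in[0,1)$ is *sufficient* if $B(s)\subset B(s^*)$ for every $s\in S_\lambda$.

**Theorem 2.** *Suppose that $\omega^*\in\Omega$, $s^*$ is confound-defeating, and $\lambda$ is sufficient. Then*
$$\liminf_{\delta\to1}\underline U_1(\delta)\ge(1-q)V(s^*)+qV_0(s^*),\qquad\text{where}\quad q=\min\left\{1,\ \frac{\lambda}{1-\lambda}\cdot\frac{\mu_0(D)}{\mu^*}\right\}.$$

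*Proof.* Keep the notation of the preceding proof, and fix $\varepsilon>0$.

*Step 1: Bounding the Posterior on $D$.* If $\mu(D|h)>1-\lambda$, then $\mu(\omega^*|h)<\lambda$, and so $(1-\lambda)\mu(\omega^*|h)\le\lambda\mu(D|h)$. Multiplying by $\bar P(h)$ gives
$$(1-\lambda)\mu^*Q(h)\le\lambda\sum_{\omega\in D}\mu_0(\omega)P_\omega(h).$$
Summing over these histories with weights $(1-\delta)\delta^{|h|}$ shows that $\Pr[\mu(D|h)>1-\lambda]\le q$.

*Step 2: Securing $V(s^*)$ at the Other Histories.* Define
$$\hat\sigma(h)=\sum_{\omega\in D}\mu(\omega|h)\sigma_\omega(h)+(1-\mu(D|h))s^*.$$
By (4), $\mathbb E\|\bar\sigma(h)-\hat\sigma(h)\|\to0$. Also, $\hat\sigma(h)\in S_\lambda$ whenever $\mu(D|h)\le1-\lambda$. Because $\lambda$ is sufficient, the compact set $F$ contains no pair with $s$ in the closed set $S_\lambda$. The distance from $s$ to $S_\lambda$ is therefore bounded away from zero on $F$. By Markov's inequality and Step 1,
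$$\limsup\Pr[u_1(\alpha(h),s^*)\le V(s^*)-\varepsilon]\le q.$$

*Step 3: Completing the Proof.* Since $Q\le\sqrt{Q\bar P/\mu^*}$, Lemma 2 gives $\mathbb E[d(\alpha(h),\bar\sigma(h))]\le2(1-\delta)/\sqrt{\mu^*}$. By the definition of $V_0$, the function $d$ is positive on the compact set $\{(s,\alpha):\alpha\in B(s),\ u_1(\alpha,s^*)\le V_0(s^*)-\varepsilon\}$, and hence is bounded away from zero there. Therefore
$$\Pr[u_1(\alpha(h),s^*)\le V_0(s^*)-\varepsilon]\to0.$$
Together with Step 2, this gives $\liminf\mathbb E[u_1(\alpha(h),s^*)]\ge(1-q)V(s^*)+qV_0(s^*)-\varepsilon$. Let $\varepsilon\to0$. ∎

To compare this bound with LW's, recall their definition of salience. For $\eta>0$, let $\Omega_\eta$ consist of $\omega_R$ and the commitment types $\omega_s$ such that $\|p(\alpha,s)-p(\alpha,s^*)\|<\eta$ for some $\alpha\in B_1$. Let $m$ be the prior probability of $\omega^*$ conditional on $\bigcap_{\eta>0}\Omega_\eta\setminus\{\omega_R\}$.

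Next, consider beliefs $\mu$ with $\mu(\omega_R)<1$ and $\mu(\Omega_\eta)>1-\eta$, and write $\nu$ for $\mu$ conditioned on the commitment types. Let $c_{\eta,\varsigma}$ be the supremum of $\nu(\omega^*)$ over those beliefs for which $\|s_\nu-s\|<\varsigma$ for some $s$ with $B(s)\not\subset B(s^*)$, where $\sup\emptyset=-\infty$. Put $c_0=\lim_{\varsigma\to0}\lim_{\eta\to0}c_{\eta,\varsigma}$. The *salience* of $s^*$, which is defined when $c_0<1$, is
$$\beta=\max\left\{\frac{m-c_0}{1-c_0},\,0\right\},$$
with $\beta=1$ if $c_0=-\infty$.

**Corollary 1** (LW's Theorem 2). *If $\omega^*\in\Omega$ and $s^*$ is confound-defeating with salience $\beta$, then*
$$\liminf_{\delta\to1}\underline U_1(\delta)\ge\beta V(s^*)+(1-\beta)V_0(s^*).$$

*Proof.* Every $\Omega_\eta$ contains $D\cup\{\omega^*\}$. This has two consequences. First, $\mu_0(D)/\mu^*\le(1-m)/m$. Second, if $\lambda\in[0,1)$ is not sufficient, then some $s$ with $B(s)\not\subset B(s^*)$ is a limit of strategies $s_\nu$ with $\nu(\omega^*)\ge\lambda$ and $\nu(\Omega_\eta)=1$ for all $\eta$, so $c_0\ge\lambda$. Hence every $\lambda\in[0,1)$ that exceeds $c_0$ is sufficient.

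If $c_0=-\infty$, apply Theorem 2 with $\lambda=0$. Otherwise, let $\lambda\downarrow c_0$. The limiting value of $q$ is at most
$$\min\left\{1,\ \frac{c_0}{m}\cdot\frac{1-m}{1-c_0}\right\}.$$
If $c_0<m$, this equals $(c_0/m)(1-\beta)$. If $c_0\ge m$, then $\beta=0$. In both cases it is at most $1-\beta$, and the result follows because $V(s^*)\ge V_0(s^*)$. ∎

## 6 Discussion

The commitment payoff theorem concerns a discounted average, so its proof does not have to follow beliefs along infinite histories. It is enough to bound each type's contribution to the average error in the forecast of player 1's strategy. Uniformity over equilibria then needs no separate argument, since the constant in Lemma 1 comes from the stage game and the constant in Lemma 2 is always $2$.

Two further conclusions can be read off the proofs. Under the hypotheses of Theorem 1, the limit (5) says that a patient player who always plays $s^*$ teaches her opponents the strategy itself, in the discounted average sense, even when the public signal does not identify it. Under the hypotheses of Corollary 1, if $0\le c_0<m$, the weight $1-\beta$ on the lower payoff $V_0(s^*)$ can be reduced to $(c_0/m)(1-\beta)$.

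## A Appendix: Identification against Mixed Actions

LW's proof of their theorem works with Definition 1(1), for which Theorem 1 above requires no assumption on signals. The following example shows that the version based on Definition 1(2) would be false if Assumption 1(2) were required only for pure actions.

Let $A_0$ and $Y_0$ be singletons, and let $A_1=A_2=Y_1=\{0,1\}$. Players 1 and 2 each receive $1$ if their actions match and $0$ otherwise. The public signal equals $1$ with probability $3/4$ after a match and with probability $1/4$ otherwise. It has full support, and it identifies $a_1$ against each pure $a_2$.

Let $s^*$ play $0$, and let $\Omega=\{\omega_R,\omega^*\}$ with equal prior weights. Then $V(s^*)=1$, and $s^*$ is not behaviorally confounded. The uniqueness condition in Definition 1(2) holds trivially, because the marginals determine the joint distribution when $Y_0$ is a singleton.

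Suppose that the rational type always plays $1$ and player 2 always mixes equally. The public signal is then uniform whatever player 1 does, so beliefs never move and both players are always indifferent. This is a Nash equilibrium for every $\delta$, and it gives player 1 a payoff of $1/2<V(s^*)$.
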